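\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A direct proof of necessary optimality conditions for autonomous
control problems with mixed constraints, with applications to implicit systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Li and Ye established the Euler adjoint inclusion and the Weierstrass condition
for autonomous optimal control problems with locally Lipschitz data and mixed
constraints. They assume that the radius of the local minimum is bounded away
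from zero, that the feasible tube around the minimizer is compact, and that the
weak basic constraint qualification and calmness hold on this tube. Their proof
rests on Clarke's stratified necessary conditions for differential inclusions.
We prove the same theorem, with the same hypotheses and conclusions, by applying
Ekeland's principle to one sequence of penalty functionals and passing to the
limit once. The other tools are finite-dimensional subdifferential calculus and
basic real and functional analysis. No necessary condition from optimal control
or the calculus of variations is used. The corresponding conditions for implicit
control systems follow by substitution.

\medskip
\noindent{\bf Key Words}
Optimal control, Mixed constraints, Implicit control systems, Calmness,
Ekeland's principle, Penalization

\medskip
\noindent{\bf AMS subject classification: 49K15, 49K21, 49J53}

\section{Introduction.}

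An implicit control system on an interval $[t_0,t_1]$ links the state, the
control and the velocity through relations
\[
\varphi(x(t),u(t),\dot x(t))\in K_\varphi,\qquad u(t)\in U\qquad\text{a.e.}
\]
The choice $K_\varphi=\{0\}$ gives differential algebraic equations. Once the
velocity is counted among the controls, optimizing such a system is an instance
of the problem
\begin{align*}
(P)\qquad \min\quad & J(x,u):=\int_{t_0}^{t_1}F(x(t),u(t))\,dt+f(x(t_0),x(t_1))\\
\text{s.t.}\quad & \dot x(t)=\phi(x(t),u(t))\quad\text{a.e.},\\
& \Phi(x(t),u(t))\in\Omega,\quad u(t)\in U\quad\text{a.e.},\\
& (x(t_0),x(t_1))\in S.
\end{align*}
Here $x$ is an arc (an absolutely continuous function) in $\R^{n_x}$ and $u$ is
a measurable function with values in $\R^{n_u}$. Throughout, $F,f,\phi,\Phi$ are
locally Lipschitz, and $U\subseteq\R^{n_u}$, $\Omega\subseteq\R^d$ and
$S\subseteq\R^{n_x}\times\R^{n_x}$ are closed.

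Clarke and de Pinho \cite[Theorem 4.3]{cp} gave necessary conditions for a local
minimum of radius $R(\cdot)$ of such a problem under a calibrated constraint
qualification. For autonomous data, a compact tube and a radius bounded away
from zero, Li and Ye \cite[Theorem 3.1]{ly} showed that the weak basic
constraint qualification (WBCQ) together with calmness is enough. This is the
main theorem of \cite{ly}, from which their results on implicit systems are
derived. Our purpose is to give it a short and self-contained proof.

The proof in \cite{ly} enlarges the state and appeals to
\cite[Theorem 4.2]{ly0}. That result is obtained by passing to a differential
inclusion and applying Clarke's stratified theorem
\cite[Theorem 3.1.1 and Corollary 3.5.3]{c05}. A quicker deduction is possible:
one can verify the bounded slope condition by the compactness argument of
\cite[Proposition 3.1]{ly0} and then quote Guo and Ye \cite[Theorem 2.1]{gy}, a
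sharpened form of \cite[Theorem 2.1]{cp}. But this only moves the difficulty.
The quoted theorem is proved by applying the stratified theorem to a family of
auxiliary inclusions, taking a further limit, and augmenting the state to
accommodate $F$. Bettiol, Boccia and Vinter \cite{bbv} extended the stratified
theorem to state constraints. Ioffe \cite{i16} gave a shorter proof of it by
reduction to unconstrained problems, whose necessary conditions need an analysis
of their own; see also \cite[Section 8.2.4]{isurvey}. All the routes to the
theorem of Li and Ye that we know pass through the stratified theorem.

We keep the finite-dimensional preliminaries of these routes and replace
everything else by one penalty argument. The state appearing in $F$, $\phi$ and
$\Phi$ is replaced by an independent measurable function $z$. The excess cost,
the end point error and the difference $x-z$ are collected in a single Hilbert
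norm. At an Ekeland point, the normalized residual is itself the multiplier
pair, and a modified Hamiltonian is minimized pointwise in $(z,u)$. This one
minimum property gives both the Euler inclusion and the Weierstrass condition,
provided that the minimum is not on the boundary of the tube.

The boundary is dealt with by the following observation. Because of the
normalization, the multipliers satisfy a bound that is unaffected by any integral
penalty added outside the norm. Hence a penalty of \emph{fixed height},
supported in a thin layer along the boundary, keeps the minimum in the interior.
This penalty is steep, but the Ekeland point spends so little time in the layer
that the resulting error in the Euler inclusion tends to zero in $L^2$. We
therefore need no relaxation theorem, no existence theorem for trajectories and
no earlier maximum principle. The proof of the main theorem does not use a
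measurable selection theorem either.

Most of the ingredients are known. Decoupling the state by a penalty goes back
to Clarke \cite{c93,c05} and to Vinter and Zheng \cite{vz}. Applying Ekeland's
principle \cite{e} to a square root of squared residuals is a standard way to
normalize multipliers; see \cite[Chapter 4]{liyong}. Modifying the problem near
the boundary of the ball is also in the spirit of \cite{c05}. What we contribute
is the combination described above and the proof it yields. We use autonomy and
compactness, both assumed in \cite{ly}, and we do not reprove the stratified
theorem for time-dependent or unbounded data.

Section 2 lists the standard tools and proves two finite-dimensional
propositions. Section 3 states the main theorem, reduces it in a few lines to a
geometric form, and derives two supplements. Section 4 treats implicit systems.
The penalty argument is in the Appendix, which can be read directly after
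Proposition \ref{core}.

\section{Background in variational analysis}

We write $|\cdot|$ for the Euclidean norm, $\bar B$ for the closed unit ball,
$\|\cdot\|_q$ for the $L^q$ norm on $[t_0,t_1]$, and $a^+=\max\{a,0\}$. For a
closed set $C$ and $\bar w\in C$, the Fr\'echet normal cone $\hat N_C(\bar w)$
consists of the vectors $\nu$ with
$\langle\nu,w-\bar w\rangle\le o(|w-\bar w|)$ for $w\in C$. The limiting normal
cone $N_C(\bar w)$ consists of the limits of Fr\'echet normals at points of $C$
tending to $\bar w$. Its closed convex hull is the Clarke normal cone, marked by
a superscript $C$. For a locally Lipschitz function $g$, the limiting
subdifferential is $\partial g$, and $\partial^Cg=\co\partial g$.

We use the following standard facts. For (F1)--(F3) see
\cite[Chapters 6 and 8--10]{rw}; in them $C$ is closed and $G$ is a locally
Lipschitz map between Euclidean spaces.

\begin{itemize}
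\item[(F1)] If a sum of locally Lipschitz functions $g_1+\dots+g_r$ has a local
minimum over $C$ at $w$, then
$0\in\partial g_1(w)+\dots+\partial g_r(w)+N_C(w)$. If $g$ is $L$-Lipschitz near
$w$, then $\partial g(w)\subseteq L\bar B$. If $g$ is strictly differentiable at
$w$, then $\partial g(w)=\{\nabla g(w)\}$.

\item[(F2)] The maps $w\mapsto N_C(w)$, $w\in C$, and
$(\lambda,w)\mapsto\partial\langle\lambda,G\rangle(w)$ have closed graphs.

\item[(F3)] One has
$\partial|G|(w)\subseteq\bigcup_{|\theta|\le1}\partial\langle\theta,G\rangle(w)$.
Limiting normal cones to products, and subdifferentials of sums of functions of
separate variables, are computed factor by factor.

\item[(F4)] (Ekeland \cite{e}) Let $\Psi\ge0$ be continuous on a complete metric
space, and let $\Psi(a)\le\tau^2$ with $\tau>0$. Then there is a point $a'$ with
$\dist(a,a')\le\tau$ that minimizes $\Psi+\tau\dist(\cdot,a')$.

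\item[(F5)] Suppose that $v_j\to v$ weakly in $L^2([t_0,t_1];\R^n)$ and that the
sequence $(v_j(t))$ is bounded for almost every $t$. Then, for almost every $t$,
$v(t)$ lies in the convex hull of the cluster points of $(v_j(t))$.
\end{itemize}
Fact (F5) comes from Mazur's lemma. Suitable convex combinations of the tails of
$(v_j)$ converge to $v$ almost everywhere. The convex hull in question is
compact, and the distance to it is a convex function that tends to zero along
$(v_j(t))$.

For the constraints of $(P)$, put
\[
M(\Theta):=\{(x,u)\in\R^{n_x}\times U:\ \Phi(x,u)+\Theta\in\Omega\},
\qquad A:=M(0).
\]
The set $A$ is closed.

\begin{defn}
Let $\bar w=(\bar x,\bar u)\in A$. The map $M$ is calm at $(0,\bar w)$ if, for
some $\kappa\ge0$, one has $\dist(w,A)\le\kappa|\Theta|$ whenever
$w\in M(\Theta)$ and $(\Theta,w)$ is near $(0,\bar w)$. The WBCQ \cite{ly0}
holds at $\bar w$ if
\[
\lambda\in N_\Omega(\Phi(\bar w)),\quad
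(\alpha,0)\in\partial\langle\lambda,\Phi\rangle(\bar w)+\{0\}\times N_U(\bar u)
\quad\Longrightarrow\quad\alpha=0.
\]
\end{defn}

The next two propositions are known, and we prove them for completeness. For the
first, compare \cite{io}. The second combines the argument of
\cite[Proposition 3.1]{ly0} with a part of Mordukhovich's criterion
\cite[Theorem 4.10]{m}.

\begin{proposition}\label{normal}
Let $D\subseteq A$ be compact, and let $M$ be calm at $(0,w)$ for every
$w\in D$. There is $\kappa>0$ such that, for all $\bar w=(\bar x,\bar u)\in D$
and $\nu\in N_A(\bar w)$,
\[
\nu\in\partial\langle\lambda,\Phi\rangle(\bar w)+\{0\}\times N_U(\bar u)
\quad\text{for some }\lambda\in N_\Omega(\Phi(\bar w))
\text{ with }|\lambda|\le\kappa|\nu|.
\]
\end{proposition}

\begin{proof}
Let $Z:=(\R^{n_x}\times U)\times\Omega$. If $(w,y)\in Z$, then
$w\in M(y-\Phi(w))$. Calmness and a finite covering therefore give $\kappa>0$
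such that $\dist(w,A)\le\kappa|\Phi(w)-y|$ for all $(w,y)\in Z$ in an open set
containing $\{(w',\Phi(w')):w'\in D\}$.

Take $w_i=(x_i,u_i)\to\bar w$ in $A$ and $\nu_i\in\hat N_A(w_i)$ with
$\nu_i\to\nu$. The function $g_i(w):=-\langle\nu_i,w\rangle+|w-w_i|/i$ has a
local minimum over $A$ at $w_i$, and it has Lipschitz constant
$l_i:=|\nu_i|+1/i$. Comparing $w$ with a nearest point of $A$, we get
$g_i(w)+l_i\dist(w,A)\ge g_i(w_i)$ for $w$ near $w_i$. Thus, for large $i$, the
point $(w_i,\Phi(w_i))$ locally minimizes $g_i(w)+\kappa l_i|\Phi(w)-y|$ over
$Z$. By (F1) and (F3), there is $\lambda_i\in N_\Omega(\Phi(w_i))$ with
$|\lambda_i|\le\kappa l_i$ and
\[
\nu_i\in\partial\langle\lambda_i,\Phi\rangle(w_i)+\{0\}\times N_U(u_i)
+i^{-1}\bar B.
\]
All terms in this decomposition are bounded. Pass to a subsequence and use (F2).
\end{proof}

In particular, if the WBCQ and calmness hold at each point of a compact set
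$K\subseteq A$, then
\begin{equation}\label{N}
w\in K,\quad(\alpha,0)\in N_A(w)\quad\Longrightarrow\quad\alpha=0.
\end{equation}

\begin{proposition}\label{slope}
Let $K\subseteq A$ be a nonempty compact set satisfying \eqref{N}. There are
$k\ge1$ and $\rho>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $w\in A$, $\dist(w,K)\le\rho$ and $(\alpha,\beta)\in N_A(w)$,
then $|(\alpha,\beta)|\le k|\beta|$.
\item[\rm(ii)] If $(\bar x,\bar u)\in K$ and $(k+1)|x-\bar x|\le\rho$, then
$(x,u)\in A$ for some $u$ with $|u-\bar u|\le k|x-\bar x|$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Otherwise there are $w_i\in A$ with $\dist(w_i,K)\to0$ and unit vectors
$(\alpha_i,\beta_i)\in N_A(w_i)$ with $\beta_i\to0$. By (F2), a convergent
subsequence contradicts \eqref{N}.

(ii) Let $(z,u)$ minimize the coercive function $k|z-x|+|u-\bar u|$ over $A$.
The minimum is at most $k|\bar x-x|$. Hence $|u-\bar u|\le k|x-\bar x|$, and
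$(z,u)$ is within distance $(k+1)|x-\bar x|\le\rho$ of $(\bar x,\bar u)$. If
$z\ne x$, then (F1) gives $(\alpha,\beta)\in N_A(z,u)$ with $|\alpha|=k$ and
$|\beta|\le1$. Part (i) then reads $k^2+|\beta|^2\le k^2|\beta|^2$, which is
impossible. So $z=x$.
\end{proof}

\section{Optimal control problems with mixed constraints}

Let $R:[t_0,t_1]\to(0,+\infty]$ be measurable. A pair $(x,u)$ is admissible if
it satisfies the constraints of $(P)$. An admissible pair $w_*=(x_*,u_*)$ is a
\emph{local minimum of radius $R(\cdot)$} if there is $\varepsilon>0$ such that
$J(x,u)\ge J(x_*,u_*)$ for every admissible pair with
\[
|x(t)-x_*(t)|\le\varepsilon,\quad |u(t)-u_*(t)|\le R(t)\quad\text{a.e.},
\qquad\|\dot x-\dot x_*\|_1\le\varepsilon.
\]
The feasible tube around $w_*$ is described by the sets
\begin{align*}
A(t)&:=\{(x,u)\in A:\ |x-x_*(t)|\le\varepsilon,\ |u-u_*(t)|\le R(t)\},\\
\tilde C_*^{\varepsilon,R}&:=\cl\{(t,x,u):\ t\in[t_0,t_1],\ (x,u)\in A(t)\}.
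\end{align*}
We write $e_*:=(x_*(t_0),x_*(t_1))$. Given a number $\lambda_0$ and an arc $p$,
we write
\[
H_t(x,u):=\lambda_0F(x,u)-\langle p(t),\phi(x,u)\rangle.
\]
The following is \cite[Theorem 3.1]{ly}.

\begin{thm}\label{main}
Let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)$ for $(P)$, where
$R(t)\ge\delta$ for some $\delta>0$. Assume that $\tilde C_*^{\varepsilon,R}$ is
compact and that, for each of its points $(t,x,u)$, the WBCQ holds at $(x,u)$
and $M$ is calm at $(0,x,u)$. Then some $\lambda_0\in\{0,1\}$ and some arc $p$
satisfy
\begin{itemize}
\item[\rm(a)] nontriviality: $(\lambda_0,p(t))\ne0$ for every $t\in[t_0,t_1]$;
\item[\rm(b)] transversality:
$(p(t_0),-p(t_1))\in\lambda_0\partial f(e_*)+N_S(e_*)$;
\item[\rm(c)] the Euler adjoint inclusion: for almost every $t$,
\begin{align*}
(\dot p(t),0)\in{}&\partial^CH_t(w_*(t))+\{0\}\times N_U^C(u_*(t))\\
&+\co\bigcup\{\partial\langle\lambda,\Phi\rangle(w_*(t)):\
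\lambda\in N_\Omega(\Phi(w_*(t)))\};
\end{align*}
\item[\rm(d)] the Weierstrass condition: for almost every $t$,
\[
(x_*(t),u)\in A,\quad|u-u_*(t)|<R(t)\quad\Longrightarrow\quad
H_t(x_*(t),u_*(t))\le H_t(x_*(t),u).
\]
\end{itemize}
If an end point is free, that is, if $S=S_0\times\R^{n_x}$ or
$S=\R^{n_x}\times S_1$, then $\lambda_0=1$.
\end{thm}

The open ball in (d) is the one in \cite{ly}; see \cite{bbv} for the failure of
the Weierstrass condition on the closed ball. We obtain the theorem from a
geometric statement, close in form to \cite[Theorem 2.1]{gy}, which is proved
from first principles in the Appendix.

\begin{proposition}\label{core}
Let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)\ge\delta>0$ for $(P)$.
Let $K\subseteq A$ be a compact set that satisfies \eqref{N} and contains $A(t)$
for almost every $t$. Then there are $\lambda_0\in\{0,1\}$, an arc $p$ and a
constant $c_0$ such that {\rm(a)}, {\rm(b)}, {\rm(d)} hold and
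\begin{equation}\label{euler}
(\dot p(t),0)\in\partial^CH_t(w_*(t))
+\co\big[N_A(w_*(t))\cap c_0(\lambda_0+|p(t)|)\bar B\big]\quad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K$ be the projection of $\tilde C_*^{\varepsilon,R}$ onto the
$(x,u)$-space. It is a compact subset of $A$, it contains every $A(t)$, and it
satisfies \eqref{N}. Proposition \ref{core} gives (a), (b), (d) and
\eqref{euler}. Proposition \ref{normal} with $D=K$ turns \eqref{euler} into (c).
If an end point is free and $\lambda_0=0$, then (b) makes $p$ vanish at that
end, contrary to (a).
\end{proof}

The two supplements in \cite[Theorems 3.2 and 3.3]{ly} also follow. In the
first, the multiplier estimate does not need the assumptions
$N_U^C(u_*(t))=\{0\}$ and normal regularity of $\Omega$ that are made there.

\begin{thm}\label{explicit}
Under the assumptions of Theorem \ref{main}, the element
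$\mu(t)\in N_U^C(u_*(t))$ in {\rm(c)} can be chosen measurably. If $\Phi$ is
strictly differentiable, there are a constant $c_1$ and measurable functions
$\lambda(t)\in N_\Omega^C(\Phi(w_*(t)))$ and $\mu(t)\in N_U^C(u_*(t))$ such
that, almost everywhere,
\[
(\dot p(t),-\mu(t))\in\partial^CH_t(w_*(t))+\nabla\Phi(w_*(t))^T\lambda(t),
\qquad|\lambda(t)|\le c_1(\lambda_0+|p(t)|).
\]
\end{thm}

\begin{proof}
With $c_1:=\kappa c_0$, define the compact sets
\[
\Lambda(t):=N_\Omega(\Phi(w_*(t)))\cap c_1(\lambda_0+|p(t)|)\bar B,\qquad
\Xi(t):=\bigcup_{\lambda\in\Lambda(t)}\partial\langle\lambda,\Phi\rangle(w_*(t)).
\]
By \eqref{euler} and Proposition \ref{normal}, the equation
$(\dot p(t),-\mu)=\zeta+\xi$ has, for almost every $t$, a solution with
$\zeta\in\partial^CH_t(w_*(t))$, $\xi\in\co\Xi(t)$ and $\mu\in N_U^C(u_*(t))$.
Each of $\Lambda(t)$, $\Xi(t)$, $\partial H_t(w_*(t))$ and $N_U(u_*(t))$ is a
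map with closed graph evaluated at a measurable function of $t$. These maps and
their closed convex hulls are therefore measurable. An equation that is
measurable in $t$, continuous in the unknown, and solvable in a closed set
depending measurably on $t$ has a measurable solution
\cite[Theorem 14.16]{rw}. This proves the first claim. If $\Phi$ is strictly
differentiable, then $\co\Xi(t)=\nabla\Phi(w_*(t))^T\co\Lambda(t)$, and we
select $\lambda\in\co\Lambda(t)$ in place of $\xi$.
\end{proof}

\begin{thm}\label{local}
Let $(x_*,u_*)$ be a local minimum of constant radius $R$ for $(P)$, with $u_*$
bounded. Assume the WBCQ and calmness only at the points of
$D:=\cl\{w_*(t):t\in[t_0,t_1],\ w_*(t)\in A\}$. Then the conclusions of Theorems
\ref{main} and \ref{explicit} hold with $R$ replaced by some $\eta\in(0,R)$.
\end{thm}

\begin{proof}
The set $D$ is compact and satisfies \eqref{N}. By Proposition \ref{slope}(i),
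so does $K:=\{w\in A:\dist(w,D)\le\rho\}$ for some $\rho>0$. Replace both
$\varepsilon$ and $R$ by a positive $\eta<\min\{\varepsilon,R,\rho/2\}$. Then
$A(t)\subseteq K$ almost everywhere, so Proposition \ref{core} applies. The rest
of the two preceding proofs uses Proposition \ref{normal} only at points of $D$.
\end{proof}

Every point of $D$ comes from an admissible cluster point in the sense of
\cite[Definition 4.7]{cp}, so Theorem \ref{local} covers
\cite[Theorem 3.3]{ly}. If $u_*$ is continuous, then $D$ is the range of $w_*$.

\section{Optimal control of implicit systems}

Let $F,f,\varphi$ be locally Lipschitz, let $K_\varphi,U,S$ be closed, and
consider
\begin{align*}
(P_{ICS})\qquad\min\quad&\int_{t_0}^{t_1}F(x(t),u(t),\dot x(t))\,dt
+f(x(t_0),x(t_1))\\
\text{s.t.}\quad&\varphi(x(t),u(t),\dot x(t))\in K_\varphi,\quad
u(t)\in U\quad\text{a.e.},\\
&(x(t_0),x(t_1))\in S.
\end{align*}
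As in \cite{cp,ly}, we regard this as problem $(P)$ with control
$(u,v)\in U\times\R^{n_x}$ and with $\phi=v$, $\Phi=\varphi$,
$\Omega=K_\varphi$. Local minima, the tube, the WBCQ and calmness are understood
through this identification. In particular, the radius bounds
$|(u,\dot x)-(u_*,\dot x_*)|$, and now $w_*=(x_*,u_*,\dot x_*)$.

\begin{thm}\label{ics}
Let $(x_*,u_*)$ be a local minimum of radius $R(\cdot)\ge\delta>0$ for
$(P_{ICS})$. Assume that $\tilde C_*^{\varepsilon,R}$ is compact and that the
WBCQ and calmness hold at all its points. Then there are $\lambda_0\in\{0,1\}$,
an arc $p$ and a measurable $\mu(t)\in N_U^C(u_*(t))$ such that {\rm(a)} and
{\rm(b)} hold and, for almost every $t$,
\begin{align*}
(\dot p(t),-\mu(t),p(t))\in{}&\lambda_0\partial^CF(w_*(t))\\
&+\co\bigcup\{\partial\langle\lambda,\varphi\rangle(w_*(t)):\
\lambda\in N_{K_\varphi}(\varphi(w_*(t)))\},
\end{align*}
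and
\[
\langle p(t),v-\dot x_*(t)\rangle\le\lambda_0\big(F(x_*(t),u,v)-F(w_*(t))\big)
\]
whenever $u\in U$, $\varphi(x_*(t),u,v)\in K_\varphi$ and
$|(u,v)-(u_*(t),\dot x_*(t))|<R(t)$. If $\varphi$ is strictly differentiable,
the convex hull can be replaced by $\nabla\varphi(w_*(t))^T\lambda_\varphi(t)$,
where $\lambda_\varphi(t)\in N^C_{K_\varphi}(\varphi(w_*(t)))$ is measurable and
$|\lambda_\varphi(t)|\le c_1(\lambda_0+|p(t)|)$ for a constant $c_1$. If an end
point is free, then $\lambda_0=1$.
\end{thm}

\begin{proof}
Apply Theorems \ref{main} and \ref{explicit}, noting that
$\partial^CH_t=\lambda_0\partial^CF-(0,0,p(t))$ and
$N^C_{U\times\R^{n_x}}=N_U^C\times\{0\}$.
\end{proof}

This is \cite[Theorem 4.1]{ly} except for two additional clauses, which do not
hold if read literally. In both examples below the interval is $[0,1]$, $F=0$,
$U=\{0\}$, $x(0)=0$ and $x(1)$ is free, and the only admissible arc is
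$x\equiv0$.

The first clause provides an explicit nonnegative multiplier, in particular
whenever $K_\varphi$ lies in the nonpositive orthant. Minimizing $x(1)$ with
$\varphi=v$ and $K_\varphi=\{0\}$ forces $\lambda_\varphi=p=-1$. We claim the
explicit form only for strictly differentiable $\varphi$, and without a sign
condition.

The second clause assumes the constraint qualifications only along the optimal
process. We obtain this in the sense of Theorem \ref{local}, applied to the
control $(u_*,\dot x_*)$, and hence with a smaller radius. The reduction is
necessary. Minimizing $-x(1)$ with $\varphi=(x,v)$ and
$K_\varphi=(\R\times\{0\})\cup\{(0,1)\}$ forces $p=1$. The qualifications hold
along the optimal process, but the Weierstrass inequality fails at $v=1$.

\section*{Appendix: Proof of Proposition \ref{core}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

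Decreasing $\varepsilon$ and $\delta$ if necessary, assume that
$\delta\le\varepsilon<\infty$. Let $T:=t_1-t_0$, let $k$ be given by Proposition
\ref{slope}, and let $L$ be a Lipschitz constant for $F$ and $\phi$ on an open
ball containing $K$. Points of $A$ are written $w=(z,u)$, and integrals without
limits are over $[t_0,t_1]$.

The depth of a point in the tube is
\[
g(t,w):=\min\{\varepsilon-|z-x_*(t)|,\ R(t)-|u-u_*(t)|\}.
\]
This function is finite, measurable in $t$ and $1$-Lipschitz in $w$. Moreover,
$A(t)=\{w\in A:g(t,w)\ge0\}$ and $g(t,w_*(t))\ge\delta$. For integers
$j\ge2/\delta$, set
\[
\tau_j:=j^{-3},\qquad b_j(t,w):=c\,(1-jg(t,w))^+,\qquad
c:=1+\big(1+L(2+\sqrt T)\big)\diam K.
\]
Thus $b_j(t,\cdot)$ is $cj$-Lipschitz, vanishes where $g\ge1/j$, and equals $c$
where $g=0$. We discard finitely many $j$ whenever convenient.

\medskip
\noindent{\bf Step 1. The penalty functional and the multipliers.}
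Let $X$ be the set of pairs $(e,w)$ in which $e=(e^0,e^1)\in S$ and $w=(z,u)$ is
a measurable function with $w(t)\in A(t)$ a.e. With the distance
$|e-e'|+\|w-w'\|_1$, it is a complete metric space. To $(e,w)\in X$ associate
\begin{gather*}
x(t):=e^0+\int_{t_0}^t\phi(w(t'))\,dt',\qquad
I:=f(e)+\int F(w)\,dt-J(x_*,u_*)+\tau_j^2,\\
\sigma:=\Big((I^+)^2+|e^1-x(t_1)|^2+\|x-z\|_2^2\Big)^{1/2},\qquad
\Psi_j(e,w):=\sigma+\int b_j(t,w(t))\,dt.
\end{gather*}
All the functions $w$ take values in the compact set $K$, so $\Psi_j$ is
continuous on $X$. Also $\Psi_j\ge0$ and $\Psi_j(e_*,w_*)=\tau_j^2$. By (F4),
there is $(e_j,w_j)\in X$, with $w_j=(z_j,u_j)$, such that
\begin{gather}
|e_j-e_*|+\|w_j-w_*\|_1\le\tau_j,\label{near}\\
\Psi_j(e_j,w_j)\le\Psi_j(e,w)+\tau_j\big(|e-e_j|+\|w-w_j\|_1\big)
\quad\text{for all }(e,w)\in X.\label{ek}
\end{gather}
Let $x_j,I_j,\sigma_j$ be associated with $(e_j,w_j)$. By \eqref{near}, we have
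$\|\dot x_j-\dot x_*\|_1\le L\tau_j$ and $x_j\to x_*$ uniformly. Since
$\sum\tau_j<\infty$, we also have $w_j\to w_*$ almost everywhere.

Once $L\tau_j\le\varepsilon$, we have $\sigma_j>0$. Indeed, $\sigma_j=0$ would
give $z_j=x_j$ a.e., $(x_j(t_0),x_j(t_1))=e_j\in S$ and $I_j\le0$. Then
$(x_j,u_j)$ would be admissible, would satisfy the restrictions in the
definition of a local minimum, and would cost at most $J(x_*,u_*)-\tau_j^2$.

We may therefore define a number $\lambda_j\ge0$ and an arc $p_j$ by
\[
\lambda_j:=\frac{I_j^+}{\sigma_j},\qquad
p_j(t_1):=\frac{e_j^1-x_j(t_1)}{\sigma_j},\qquad
\dot p_j:=\frac{x_j-z_j}{\sigma_j}.
\]
By construction and the Cauchy--Schwarz inequality,
\begin{equation}\label{norm}
\lambda_j^2+|p_j(t_1)|^2+\|\dot p_j\|_2^2=1,\qquad
\lambda_j+\|p_j\|_\infty\le2+\sqrt T.
\end{equation}

\medskip
\noindent{\bf Step 2. A pointwise minimum property.}
Fix $j$. Take $(e,w)\in X$ at distance $s\le1$ from $(e_j,w_j)$, and write
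$\Delta x=x-x_j$, $\Delta I=I-I_j$, and so on. The quantities $|\Delta e|$,
$|\Delta I|$, $\|\Delta x\|_\infty$ and $\|\Delta z\|_1$ are $O(s)$. In this
step the implied constants may depend on $j$, but not on $(e,w)$. Using
$I^+\le|I_j^++\Delta I|$ and $x_j-z=\sigma_j\dot p_j-\Delta z$, we expand the
three squares in $\sigma^2$:
\begin{align*}
(I^+)^2&\le(I_j^+)^2+2\sigma_j\lambda_j\Delta I+O(s^2),\\
|e^1-x(t_1)|^2&=|e_j^1-x_j(t_1)|^2
+2\sigma_j\langle p_j(t_1),\Delta e^1-\Delta x(t_1)\rangle+O(s^2),\\
\|x-z\|_2^2&=\|x_j-z\|_2^2+2\sigma_j\int\langle\dot p_j,\Delta x\rangle\,dt
+O(s^2).
\end{align*}
The last line uses
$|\int\langle\Delta z,\Delta x\rangle\,dt|\le\|\Delta z\|_1\|\Delta x\|_\infty$.
Integration by parts gives
\[
\int\langle\dot p_j,\Delta x\rangle\,dt-\langle p_j(t_1),\Delta x(t_1)\rangle
=-\langle p_j(t_0),\Delta e^0\rangle
-\int\langle p_j,\phi(w)-\phi(w_j)\rangle\,dt.
\]
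Substitute these relations into
$\sigma-\sigma_j\le(\sigma^2-\sigma_j^2)/(2\sigma_j)$ and use \eqref{ek}. For
some constant $C_j$, we obtain
\begin{equation}\label{var}
0\le\ell_j(e)-\ell_j(e_j)+\int\big[h_j(t,w(t))-h_j(t,w_j(t))\big]\,dt+C_js^2,
\end{equation}
where
\begin{align*}
\ell_j(e)&:=\lambda_jf(e)-\langle p_j(t_0),e^0\rangle
+\langle p_j(t_1),e^1\rangle+\tau_j|e-e_j|,\\
H_{j,t}(w)&:=\lambda_jF(w)-\langle p_j(t),\phi(w)\rangle,\\
h_j(t,w)&:=H_{j,t}(w)+\frac{|z-x_j(t)|^2}{2\sigma_j}+b_j(t,w)+\tau_j|w-w_j(t)|.
\end{align*}

First take $w=w_j$ in \eqref{var}. Then $e_j$ locally minimizes
$\ell_j(e)+C_j|e-e_j|^2$ over $S$, and (F1) gives
\begin{equation}\label{trans}
(p_j(t_0),-p_j(t_1))\in\lambda_j\partial f(e_j)+N_S(e_j)+\tau_j\bar B.
\end{equation}

Next take $e=e_j$. For $a\in A$ and $\gamma>0$, the measurable set
\[
\{t:\ g(t,a)>0,\quad h_j(t,a)\le h_j(t,w_j(t))-\gamma\}
\]
is null. Otherwise it has subsets of arbitrarily small measure $\theta>0$.
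Replacing $w_j$ by $a$ on such a subset gives an element of $X$ with
$s\le\theta\diam K$. Then \eqref{var} yields
$0\le-\gamma\theta+C_j(\theta\diam K)^2$, which is false for small $\theta$.
Now let $a$ run through a countable dense subset of $A$, and let $\gamma$ run
through the positive rationals. Since $g$ and $h_j$ are continuous in $w$, we
conclude that, for almost every $t$,
\begin{equation}\label{min}
h_j(t,w_j(t))\le h_j(t,w)\qquad\text{for all }w\in A\text{ with }g(t,w)>0.
\end{equation}

\medskip
\noindent{\bf Step 3. The minimum is interior.}
Apply Proposition \ref{slope}(ii) at $w_*(t)$. Since $x_j\to x_*$ uniformly, for
all large $j$ and almost every $t$ there is $\hat w=(x_j(t),\hat u)\in A$ with
\[
|\hat w-w_*(t)|\le(k+1)\|x_j-x_*\|_\infty\le\delta/2.
\]
Then $g(t,\hat w)\ge\delta/2\ge1/j$. So $\hat w\in K$, and both $b_j$ and the
quadratic term of $h_j$ vanish at $\hat w$. By \eqref{min}, \eqref{norm} and the
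choice of $c$,
\[
b_j(t,w_j(t))\le\big(L(\lambda_j+|p_j(t)|)+\tau_j\big)\diam K<c.
\]
Hence $g(t,w_j(t))>0$, and \eqref{min} shows that $w_j(t)$ is a local minimizer
of $h_j(t,\cdot)$ over $A$ itself.

Let $E_j:=\{t:g(t,w_j(t))\le1/j\}$. For $t\notin E_j$, the function
$b_j(t,\cdot)$ vanishes near $w_j(t)$. The sum of the last two terms of
$h_j(t,\cdot)$ is therefore Lipschitz near $w_j(t)$ with constant
\[
r_j(t):=\tau_j+cj\,\mathbf 1_{E_j}(t).
\]
On $E_j$ we have $|w_j-w_*|\ge\delta/2$. By \eqref{near}, the measure of $E_j$
is at most $2j^{-3}/\delta$, and almost every $t$ lies in only finitely many
$E_j$. Consequently
\begin{equation}\label{err}
\|r_j\|_2\le\tau_j\sqrt T+c\sqrt{2/(\delta j)}\to0,\qquad
r_j(t)\to0\quad\text{a.e.}
\end{equation}

The gradient of the quadratic term at $w_j(t)$ is $(-\dot p_j(t),0)$. Thus (F1)
gives, for almost every $t$,
\begin{equation}\label{ej}
\begin{gathered}
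(\dot p_j(t),0)=\zeta_j(t)+\nu_j(t),\\
\zeta_j(t)\in\partial H_{j,t}(w_j(t))+r_j(t)\bar B,\qquad
\nu_j(t)\in N_A(w_j(t)).
\end{gathered}
\end{equation}
We do not need $\zeta_j$ or $\nu_j$ to be measurable. Their $u$-components are
opposite, so Proposition \ref{slope}(i) gives $|\nu_j(t)|\le k|\zeta_j(t)|$.
With $m_j(t):=L(\lambda_j+|p_j(t)|)+r_j(t)$, it follows that
\begin{equation}\label{bd}
|\zeta_j(t)|\le m_j(t),\qquad|\nu_j(t)|\le k\,m_j(t),\qquad
|\dot p_j(t)|\le(k+1)\,m_j(t).
\end{equation}

\medskip
\noindent{\bf Step 4. Passage to the limit.}
By \eqref{norm}, the Arzel\`a--Ascoli theorem and weak compactness, there are
$\lambda_0\ge0$ and an arc $p$ such that, along a subsequence,
$\lambda_j\to\lambda_0$, $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in
$L^2$. Condition (b) follows from \eqref{trans}, the boundedness of the sets
$\partial f(e_j)$, and (F2).

\emph{The Euler inclusion.} For almost every $t$, the sequences in \eqref{ej}
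are bounded, by \eqref{err} and \eqref{bd}. By (F2), every cluster point of
$(\dot p_j(t),0)$ lies in
\[
\partial H_t(w_*(t))+\big[N_A(w_*(t))\cap kL(\lambda_0+|p(t)|)\bar B\big].
\]
Now (F5) gives \eqref{euler} with $c_0=kL$.

\emph{Nontriviality.} By \eqref{euler}, we have
$|\dot p|\le(k+1)L(\lambda_0+|p|)$ almost everywhere. Suppose that $\lambda_0=0$
and that $p$ vanishes at some time. Gronwall's inequality gives $p\equiv0$. Then
$\|m_j\|_2\to0$ by \eqref{err}, and so $\|\dot p_j\|_2\to0$ by \eqref{bd}. All
three terms of the identity in \eqref{norm} now tend to zero, a contradiction.
This proves (a).

\emph{The Weierstrass condition.} Fix $t$ such that $A(t)\subseteq K$,
$w_j(t)\to w_*(t)$, and \eqref{min} holds for every $j$. Almost every $t$
qualifies. Let $w=(x_*(t),u)\in A$ with $|u-u_*(t)|<R(t)$. Then $g(t,w)>0$ and
$w\in K$. Proposition \ref{slope}(ii) gives points
$\hat w_j=(x_j(t),\hat u_j)\in A$ converging to $w$. For large $j$ we have
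$g(t,\hat w_j)\ge1/j$, so \eqref{min} yields
\[
H_{j,t}(w_j(t))\le h_j(t,w_j(t))\le h_j(t,\hat w_j)
=H_{j,t}(\hat w_j)+\tau_j|\hat w_j-w_j(t)|.
\]
In the limit, $H_t(w_*(t))\le H_t(w)$, which is (d).

Finally, (a), (b), (d) and \eqref{euler} are preserved when $(\lambda_0,p)$ is
multiplied by a positive number. If $\lambda_0>0$, we divide by it to get
$\lambda_0=1$. \qed

\end{document}
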